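\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\stmt}[2]{\bigskip\noindent\textsc{#1:} {\itshape #2}\par\bigskip}
\newcommand{\exm}[1]{\bigskip\noindent\textsc{#1:}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1:}}

\begin{document}

\title{Nonseparable Multinomial Choice Models\\ without Excluded Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study choice among $J$ goods and an outside option when prices are endogenous, a control function is available, and excluded instruments are too few or absent. We assume that choice probabilities are smooth and that $d$ attributes enter utility linearly, with random coefficients common to the alternatives. Heterogeneity is otherwise unrestricted, and the remaining regressors, which may include prices, enter nonseparably. We show that the asymmetry of reduced form attribute effects identifies all own and cross price effects under a rank condition on the first stage. For $d\geq2$ this condition holds generically if and only if at most $d(J-1)/2$ instruments are missing. Thus with three or more goods, a linear price, and two exogenous linear attributes, generically no instrument is needed. The condition is also necessary for a linear first stage with bounded regressors and a positive continuous density of random coefficients. We then prove a unique continuation theorem that identifies choice probabilities off the support of the data without analyticity. Under the rank condition, with a linear first stage and exogenous regressors of full support, it identifies the average structural function with no common support condition. If price enters linearly with a negative coefficient, it then also identifies the population distribution of willingness to pay. For a generic nonlinear first stage, identification near the support holds whenever fewer than $(J-1)(d-1)$ instruments are missing.
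\end{abstract}

\newpage

\section{Introduction}

Price effects are the main output of empirical work on multinomial choice, and prices are usually correlated with unobserved preferences. With flexible heterogeneity the standard remedy is demanding. Each of $J$ prices affects every choice probability, so nonparametric arguments ask for $J$ variables that move prices and are excluded from all the probabilities. Such variables are scarce. Following Berry, Levinsohn, and Pakes (1995), applied work often uses the attributes of rival goods instead. But once every attribute has its own random coefficient, rival attributes are not excluded from any choice probability. It is then unclear whether they identify anything without a parametric distribution of preferences.

Chernozhukov, Fern\'andez-Val, and Newey (2019), henceforth CFN, expressed derivatives of choice probabilities as weighted averages of utility derivatives under general heterogeneity. They handled endogeneity in two ways. With a control function they used variation in all regressors given the control, and a common support condition to reach structural functions. With panel data they obtained effects for individuals whose regressors do not change. They closed by asking what would extend identification to larger populations.

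In this paper we show that their derivative formula contains a substitute for instruments. If an attribute enters utility linearly with a random coefficient, the formula implies that its value for good $k$ affects the probability of good $j$ exactly as its value for $j$ affects the probability of $k$. In the data a change in attributes also moves prices, and the total effects need not be symmetric. Given a control function, any asymmetry must come from prices. This gives linear equations for the price effects from which the direct effects of attributes, and the distribution of heterogeneity, have been removed.

We maintain a control function, $d$ linear attributes, and smooth choice probabilities. Our first result is that a rank condition on the first stage identifies every derivative of the choice probabilities. For $d\geq2$ the condition holds generically if and only if
\[
\#\{\text{excluded instruments}\}+\frac{d(J-1)}{2}\ \geq\ \#\{\text{endogenous regressors}\}.
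\]
Each linear attribute is therefore worth $(J-1)/2$ instruments. When the endogenous regressors are $J\geq3$ prices, no instrument is needed if price and two other attributes enter linearly. With three linear attributes besides price, the prices may enter utility in any smooth nonseparable way. When the first stage is linear, the regressors are bounded, and random coefficients have a positive continuous density, the rank condition is also necessary.

Our second result goes beyond derivatives. Without instruments the regressors lie on a lower dimensional surface given the control function. We show that under the rank condition the choice probabilities on this surface determine those in an explicit region around it. Neither the choice probabilities nor the first stage need be analytic. If the first stage is linear and the exogenous regressors have full support, the region is the whole space. The average structural function is then identified, although common support fails completely. If price is linear with a negative coefficient, so is the distribution of willingness to pay among all consumers, whether marginal or not. This gives one answer to the question of CFN, from a single cross-section. We also show that a generic nonlinear first stage gives identification near the support when fewer than $(J-1)(d-1)$ instruments are missing. If all regressors are linear attributes, $J+d$ exogenous variables can thus identify the effects of $Jd$ regressors.

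The control function results of Newey, Powell, and Vella (1999), Blundell and Powell (2004), and Imbens and Newey (2009) are built on excluded instruments. Petrin and Train (2010) applied the approach to parametric choice models. For nonparametric demand, Berry and Haile (2014) use $J$ price instruments along with exogenous attributes. Berry and Haile (2024) and Borusyak et al.\ (2025) relax the exogeneity of attributes but keep the price instruments in their general models. Dunker, Hoderlein, and Kaido (2022) identify random coefficient distributions after an instrumental variables step. These demand results and ours are not nested. They do not need a control function, which is a real restriction on pricing (Blundell and Matzkin, 2014), while we do not need instruments or completeness. Escanciano, Jacho-Ch\'avez, and Lewbel (2016) dispense with exclusion restrictions by combining a constant coefficient index with a nonlinear first stage. Here the coefficients are random and the first stage may be linear.

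Symmetry of choice probability derivatives is classical (McFadden, 1981), as is the use of cross-equation restrictions in parametric identification (Rothenberg, 1971). Allen and Rehbeck (2019, 2020) used symmetry to recover utilities and moments of random coefficients from a known structural function, and Abaluck and Adams-Prassl (2021) used its failure to identify limited consideration. We use it to identify the structural function itself. Gaillac and Gautier (2021) identify random coefficient models on small supports by restricting the class of distributions. Our extrapolation comes from the differential equations that utility maximization implies.

Section 2 describes the model. Section 3 gives the rank and order conditions. Section 4 treats identification off the support. Section 5 considers panel data. Section 6 shows nonidentification when the rank condition fails. Section 7 concludes, and proofs are collected in the Appendix.

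\section{Multinomial Choice Model}

There are alternatives $j=0,1,\ldots,J$. The regressors are $X=(Z,Q)$, of dimension $N=Jd+\ell$. Here $Z$ is a $J\times d$ matrix of attributes and $Q$ is a vector of $\ell\geq0$ other variables. For a value $z$ of $Z$ we write $z^{j}\in\R^{d}$ for the attributes of good $j$, $z_{a}\in\R^{J}$ for the values of attribute $a$ across goods, and $z_{ja}$ for a single entry. Unobserved heterogeneity $\varepsilon$ may have any dimension. Utilities and attributes are measured relative to alternative $0$.

\stmt{Assumption 1}{(Linear Attributes) $U_{0}=0$ and, for measurable functions $\eta$ and $v_{j}$,
\[
U_{j}(x,\varepsilon)=z^{j\prime}\eta(q,\varepsilon)+v_{j}(q,\varepsilon),\qquad j=1,\ldots,J.
\]}

The slopes $\eta$ and intercepts $v$ can be arbitrarily dependent and need not have moments. The restriction is that an individual values a unit of an attribute equally in every good. Price can be one of the columns of $Z$. Alternatively the price vector can be part of $Q$, which allows income effects, interactions of prices with attributes, and prices that signal quality.

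Let $y_{j}(x,\varepsilon)$ equal one if $j$ maximizes utility and zero otherwise, with ties going to the lowest index. Let $y=(y_{1},\ldots,y_{J})^{\prime}$. The observed choice is $Y=y(X,\varepsilon)$. As in Section 4 of CFN, there is a variable $w$ that is observed or estimable and satisfies the following condition.

\stmt{Assumption 2}{(Control Function) $\varepsilon$ is independent of $X$ given $w$.}

The object of interest is the vector of structural choice probabilities
\[
P(x,w):=\int y(x,\varepsilon)F_{\varepsilon}(d\varepsilon\mid w).
\]
It is defined for all $x$, and $\E[Y\mid X,w]=P(X,w)$. Its integral over the distribution of $w$ is the average structural function.

\stmt{Assumption 3}{(Smoothness) For each $w$, $P(\cdot,w)$ is infinitely differentiable on $\R^{N}$.}

This holds, for instance, in a linear random coefficients model with bounded slopes and independent additive errors that are logit, or have any smooth compactly supported density. It does not make $P$ analytic. Outside Section 4 our identification results use only one continuous derivative. We call a feature identified if any two models that satisfy the assumptions and give the same distribution of the observables give it the same value, for almost every $w$.

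For random coefficients with additive errors, Section 3 of CFN shows that $\partial P_{j}/\partial z_{ka}=\E[p_{jk}\eta_{a}]$, where $p_{jk}$ is the derivative of the probability of $j$ given $\eta$ with respect to the utility of $k$. Since $p_{jk}=p_{kj}$, this is symmetric in $j$ and $k$. The symmetry holds throughout our model.

\stmt{Theorem 1}{If Assumptions 1 and 3 are satisfied, then the $J\times J$ matrix $\partial_{z_{a}}P(x,w)$ is symmetric for all $a=1,\ldots,d$, $x$, and $w$.}

For binary choice, $J=1$, this says nothing. The results that follow are specific to multinomial choice.

\section{Control Functions without Instruments}

Divide the coordinates of $x$ into two groups, $p\in\R^{r}$ and $e\in\R^{n}$, with $r,n\geq1$ and $r+n=N$. In the leading case $p$ is the vector of $J$ prices and $e$ holds the exogenous regressors. We refer to $\partial_{p}P$ as the price effects, although $p$ may contain any coordinates of $Z$ or $Q$.

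\stmt{Assumption 4}{(First Stage) For almost every $w$, the support of $X$ given $w$ contains the graph $\{(g(e,w),e):e\in\mathcal{E}_{w}\}$, where $\mathcal{E}_{w}\subset\R^{n}$ is open and $g(\cdot,w)$ is infinitely differentiable.}

This condition concerns only the distribution of $(X,w)$, so $g$ is known. The simplest example is
\[
p=\bar g(e)+w,\qquad e\text{ independent of }(\varepsilon,w),\qquad\E[w]=0,
\]
where $w$ is the residual from regressing prices on the included exogenous variables. The dependence between $w$ and $\varepsilon$ is arbitrary, and given $w$ prices never move unless $e$ moves. If there are some excluded instruments with a first stage of full rank, then locally an equal number of endogenous regressors vary freely given $w$ and can be counted in $e$. In general, then, $r$ is the number of \emph{missing instruments}.

The data identify the reduced form $m(e,w):=P(g(e,w),e,w)$. At a point of the graph define
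\[
\Pi:=\partial_{e}g(e,w),\qquad\Lambda:=\partial_{x}[p-g(e,w)]=(I_{r},-\Pi),\qquad B:=\partial_{p}P(x,w).
\]
Also let $M:=(0,\partial_{e}m)$ be the $J\times N$ derivative of $m$, viewed as a function of $x=(p,e)$. The chain rule gives
\begin{equation}
\partial_{x}P(x,w)=M+B\Lambda.\label{chain}
\end{equation}
Here $M$ and $\Lambda$ are identified. Without a restriction on $P$, the $J\times r$ matrix $B$ could be anything. Let $M_{a}$ and $\Lambda_{a}$ be the $J$ columns of $M$ and $\Lambda$ that correspond to $z_{a}$. Theorem 1 says that $M_{a}+B\Lambda_{a}$ is symmetric, that is,
\begin{equation}
B\Lambda_{a}-\Lambda_{a}^{\prime}B^{\prime}=M_{a}^{\prime}-M_{a},\qquad a=1,\ldots,d.\label{main}
\end{equation}
For an exogenous attribute $\Lambda_{a}=-\Pi_{a}$, where $\Pi_{a}:=\partial_{z_{a}}g$. If $p$ is itself the column $z_{1}$, then $\Lambda_{1}=I$ and $M_{1}=0$, so the first equation says that $B$ is symmetric.

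\stmt{Definition}{An $r\times n$ matrix $\Pi$ satisfies the \emph{rank condition} if zero is the only $J\times r$ matrix $C$ for which $C\Lambda_{1},\ldots,C\Lambda_{d}$ are all symmetric.}

This says that a matrix with $dJ(J-1)/2$ rows and $Jr$ columns, built from first stage slopes, has full column rank.

\stmt{Theorem 2}{If Assumptions 1--4 are satisfied, $e\in\mathcal{E}_{w}$, and $\Pi(e,w)$ satisfies the rank condition, then $\partial_{x}P(x,w)$ is identified at $x=(g(e,w),e)$. It is given by \eqref{chain}, where $B$ is the unique solution of \eqref{main}.}

\exm{Example 1} (Linear Pricing) Let $J\geq3$ and $d=3$, with price as the first attribute. Suppose that each price responds to the good's own second attribute and to a neighbor's third attribute,
\[
p_{j}=\pi_{j}z_{j2}+\rho z_{j+1,3}+w_{j},
\]
with goods indexed modulo $J$, distinct $\pi_{j}$, and $\rho\neq0$. Both attributes enter utility with random coefficients. Let $A^{a}:=M_{a}-M_{a}^{\prime}$ be the observed asymmetries. Then \eqref{main} gives the cross and own price effects as
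\[
B_{jk}=\frac{A_{jk}^{2}}{\pi_{k}-\pi_{j}}\quad(j\neq k),\qquad B_{jj}=B_{j+1,j-1}+\frac{A_{j,j+1}^{3}}{\rho}.
\]
In contrast, if each price responds only to the good's own attributes, with the same slopes for all goods, then every $\Pi_{a}$ is a multiple of $I$ and the rank condition fails.

\bigskip

Counting equations gives a necessary condition for the rank condition. It turns out to be generically sufficient as soon as there are two linear attributes.

\stmt{Theorem 3}{If $d\geq2$ and $r\leq d(J-1)/2$, then the rank condition holds for all $\Pi$ outside the zero set of a nonzero polynomial. If $d=1$ or $r>d(J-1)/2$, it holds for no $\Pi$.}

Suppose that the endogenous regressors are $J\geq3$ prices. The number of excluded instruments needed for a generic first stage to identify $B$ through \eqref{main} is as follows.

\begin{center}
\begin{tabular}{lcccc}
\hline
Exogenous linear attributes & $0$ & $1$ & $2$ & $3$ or more\\
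\hline
Price is a linear attribute & $J$ & $1$ & $0$ & $0$\\
Prices enter nonseparably & $J$ & $J$ & $1$ & $0$\\
\hline
\end{tabular}
\end{center}

When $r<d(J-1)/2$ the system \eqref{main} has more equations than unknowns, so the assumptions are testable. First stages that come from an economic model need not be generic. The next example interprets the rank condition in one such model, taking $w$ as given.

\exm{Example 2} (Bertrand Pricing) Let price be the first attribute. Suppose that, unknown to the econometrician, slopes are constant, so that shares $\sigma(\delta,w)$ depend on $\delta=\sum_{a\geq2}\beta_{a}z_{a}-p$. Single product firms have marginal costs $c_{j}$ that depend on $w$ and their own nonprice attributes. They set $p_{j}=c_{j}+\mu_{j}(\delta,w)$, where $\mu_{j}=\sigma_{j}/\partial_{\delta_{j}}\sigma_{j}$. Let $H:=I+\partial_{\delta}\mu$ be nonsingular, and let $b_{j}$ be the vector with entries $b_{ja}=\partial c_{j}/\partial z_{ja}-\beta_{a}$. Differentiating the pricing equations gives
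\[
\Pi_{a}=\beta_{a}I+H^{-1}\mathrm{diag}(b_{1a},\ldots,b_{Ja}).
\]
If $C$ and all $C\Pi_{a}$ are symmetric, then $D:=CH^{-1}$ satisfies $D_{jk}b_{k}=D_{kj}b_{j}$. When the $b_{j}$ are pairwise linearly independent, $D$ is diagonal, and symmetry of $C$ gives $D_{jj}H_{jk}=D_{kk}H_{kj}$. Multiplying around a cycle shows that the rank condition then holds if $H$ has no zero entries and
\[
H_{12}H_{23}H_{31}\neq H_{21}H_{32}H_{13}.
\]
This inequality asks for some asymmetry in competition. For example, let $J=3$ and let a third of consumers choose within each pair $(j,j+1)$, taking $j$ with probability $F(\delta_{j}-\delta_{j+1})$. At equal $\delta_{j}$ we have $H_{jj}=2$ and $H_{j,j\pm1}=-1/2\pm F^{\prime\prime}(0)/[4F^{\prime}(0)^{2}]$, so the conditions on $H$ hold for small $F^{\prime\prime}(0)\neq0$. For plain logit demand the rank condition fails, as $D_{jj}=(1-\sigma_{j})^{2}$ shows.

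\bigskip

Because \eqref{main} is linear in $B$, it can also be averaged. This gives a result that does not require recovering $w$, which may then contain any number of demand and cost shocks.

\stmt{Corollary 4}{Suppose that Assumptions 1--3 hold for an unobserved $w$, $p=g(e,w)$ is integrable, and $e$ is independent of $w$ with support containing an open set $\mathcal{E}$. Suppose that $\partial_{e}g$ and $\partial_{x}P$ are bounded and $\partial_{e}g$ is continuous in $e$. If at $e\in\mathcal{E}$ the entries of $B(e,w)$ are uncorrelated with those of $\Pi(e,w)$, and $\partial_{e}\E[p\mid e]$ satisfies the rank condition, then $\int B(e,w)F_{w}(dw)$ is identified.}

Restrictions on the correlation between effects and first stage slopes are familiar from instrumental variables estimation of average effects (Heckman and Vytlacil, 1998). In the special case where $p=\Pi e+w$ and $e$ is Gaussian, Stein's identity shows that $\E[\partial_{e}m]$ is the least squares coefficient of $Y$ on $e$. The population average price effects are then obtained by regressing choices and prices on $e$ and solving \eqref{main}.

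\section{Identification Off the Support}

Counterfactuals require $P(x,w)$ at points that are not on the graph of $g(\cdot,w)$. Theorem 2 can be iterated to identify derivatives of every order on the graph. For a general smooth function that would say nothing about its values elsewhere. For choice probabilities it does.

\stmt{Theorem 5}{Suppose that Assumptions 1--4 are satisfied and let $\Pi_{0}$ be any matrix that satisfies the rank condition. There is a constant $\kappa>0$, depending only on $\Pi_{0}$, such that $P(p_{0},e_{0},w)$ is identified whenever, for some $R>0$,

(i) the closed ball of radius $R$ around $e_{0}$ is contained in $\mathcal{E}_{w}$;

(ii) $\Pi(e,w)$ satisfies the rank condition on a dense subset of that ball; and

(iii) $\kappa\Vert g(e,w)-p_{0}-\Pi_{0}(e-e_{0})\Vert\leq R$ for all $e$ with $\Vert e-e_{0}\Vert=R$.

\noindent In particular, if $\Pi(e,w)$ satisfies the rank condition at one $e\in\mathcal{E}_{w}$, then $P(\cdot,w)$ is identified on a neighborhood of $(g(e,w),e)$ in $\R^{N}$.}

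The region depends only on the first stage, and the proof gives a formula for $\kappa$. Variation in attributes takes the place of variation in prices, at a rate determined by $\kappa$.

\exm{Example 1 (cont.)} Write the first stage as $p=\Pi e+w$ and let $e$ be supported on the ball of radius $\bar R$ around zero. Then $P(p,e,w)$ is identified on the region
\[
\Vert p-\Pi e-w\Vert<(\bar R-\Vert e\Vert)/\kappa.
\]
The average structural function is identified at each $(p,e)$ that satisfies this inequality for all $w$ in its support.

\bigskip

Letting the radius grow gives identification everywhere.

\stmt{Corollary 6}{Suppose that Assumptions 1--4 are satisfied and $\Pi_{0}$ satisfies the rank condition. Suppose that, for almost every $w$, $\mathcal{E}_{w}=\R^{n}$, $g(e,w)=\Pi_{0}e+o(\Vert e\Vert)$ as $\Vert e\Vert\rightarrow\infty$, and $\Pi(e,w)$ satisfies the rank condition on a dense set of $e$. Then $P(x,w)$ and $\int P(x,w)F_{w}(dw)$ are identified for every $x\in\R^{N}$. If in addition $\alpha:=-\eta_{1}(q,\varepsilon)>0$ almost surely, then the joint distribution of $(\eta(q,\varepsilon),v(q,\varepsilon))/\alpha$ is identified, both given $w$ and in the population.}

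The conditions on $g$ hold when $g(e,w)=\Pi_{0}e+w$. In that case $w$ is a function of $X$, which is as far as possible from the common support condition in Corollary 6 of CFN. When the first attribute is price, $\eta_{a}/\alpha$ is willingness to pay for attribute $a$. Its population mean, when it exists, is an average utility derivative in money units with no weighting toward marginal consumers. The step from $P$ to the distribution is the usual Cram\'er--Wold argument, as in Ichimura and Thompson (1998). What is new is that $P$ is recovered without instruments.

So far we have used only the slopes of the first stage. Its curvature carries more information. Applying Theorem 1 three times shows that each $f=P_{j}(\cdot,w)$ satisfies
\begin{equation}
\frac{\partial^{2}f}{\partial z_{ka}\partial z_{lb}}=\frac{\partial^{2}f}{\partial z_{la}\partial z_{kb}}\qquad\text{for all }k,l,a,b.\label{john}
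\end{equation}
These are ultrahyperbolic equations of the kind studied by John (1938). A solution has only about as many free Taylor coefficients as a function of $J+d+\ell-1$ variables. A generic curved surface of higher dimension is enough to determine it.

\stmt{Theorem 7}{Suppose that Assumptions 1--4 are satisfied and $r<(J-1)(d-1)$, or equivalently $n\geq J+d+\ell$. There are an integer $K$ and a nonzero polynomial $\Delta$ in the derivatives of $g(\cdot,w)$ of orders $1$ to $K$ with the following property. If $\Delta\neq0$ at $e\in\mathcal{E}_{w}$, then $P(\cdot,w)$ is identified on a neighborhood of $(g(e,w),e)$ in $\R^{N}$. Both $K$ and $\Delta$ depend only on $J$, $d$, $\ell$, and the division of $x$ into $p$ and $e$.}

For example, if $\ell=0$ and $J\geq d$, then two exogenous attributes generically suffice even when all the other attributes are endogenous. The order $K$ may be large, so this result is less suited to estimation than Theorem 2. We do not show that its bound on $r$ is necessary.

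\section{Panel Data}

The panel results of CFN let regressors be correlated with heterogeneity whose conditional distribution is the same in each period. That generally rules out prices that respond to transitory demand shocks. Section 3 allows such responses, but its leading case has exogenous attributes. The two arguments can be combined.

For $t=1,2$ let $Y_{t}=y(X_{t},\varepsilon_{t})$ and $p_{t}=g(e_{t},w_{t})$. Here $w_{t}$ is observed or estimable, and $g$ is known, continuous, and continuously differentiable in $e$. Write $\mathbf{e}=(e_{1},e_{2})$ and $\mathbf{w}=(w_{1},w_{2})$. Let $P_{t}(x\mid\mathbf{e},\mathbf{w})$ be the mean of $y(x,\varepsilon_{t})$ given $(\mathbf{e},\mathbf{w})$.

\stmt{Assumption 5}{(Stationarity at Equal Controls) $\varepsilon_{1}$ and $\varepsilon_{2}$ have the same distribution given $(\mathbf{e},\mathbf{w})$ whenever $w_{1}=w_{2}$. Each $P_{t}$ is continuous, and is continuously differentiable in $(x,\mathbf{e})$.}

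Individual effects may now be correlated with all regressors, and transitory shocks may be correlated with prices through $w_{t}$.

\stmt{Theorem 8}{Suppose that Assumptions 1 and 5 are satisfied, $(e,e_{2},w,w)$ is in the support of $(\mathbf{e},\mathbf{w})$ for all $e_{2}$ near $e$, and $\Pi(e,w)$ satisfies the rank condition. Then $\partial_{x}P_{t}(x\mid e,e,w,w)$ is identified at $x=(g(e,w),e)$. It is given by \eqref{chain} and \eqref{main} with $\partial_{e}m$ replaced by
\[
\left.\partial_{e_{2}}\E[Y_{2}-Y_{1}\mid\mathbf{e},\mathbf{w}]\right\vert_{e_{1}=e_{2}=e,\ w_{1}=w_{2}=w}.
\]}

The differencing step is that of Hoderlein and White (2012) and CFN. Like their results, Theorem 8 concerns individuals whose regressors do not change.

\section{Nonidentification without the Rank Condition}

Utility maximization implies more than Theorem 1, and one might hope that its other implications identify price effects when the rank condition fails. For a linear first stage and continuously distributed heterogeneity they do not, even if utility is known to be linear in every regressor.

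\stmt{Theorem 9}{Suppose that Assumptions 1--3 are satisfied, $X$ is bounded, $p=\Pi e+g_{0}(w)$, and
\[
U_{j}=z^{j\prime}\eta+q^{\prime}\gamma_{j}+v_{j}.
\]
Suppose that $\varepsilon=(\eta,\gamma,v)$ has a continuous density given $w$ that is positive on $O\times\R^{J}$, for some nonempty open set $O$ of slopes $(\eta,\gamma)$. If $C\Lambda_{1},\ldots,C\Lambda_{d}$ are symmetric, then there is an observationally equivalent model with the same properties whose price effects on the support of $X$ are $\partial_{p}P(x,w)+\lambda(w)C$, with $\lambda(w)>0$.}

The set $O$ can be chosen to respect sign restrictions such as a negative price coefficient. Under these conditions and Assumption 4, Theorem 9 and equation \eqref{main} give a complete description. A linear combination of price effects is identified if and only if it vanishes at every $C$ for which all $C\Lambda_{a}$ are symmetric. In particular the rank condition is necessary and sufficient for identifying all price effects, and the count in Theorem 3 cannot be improved for linear first stages.

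\section{Conclusion}

In the characteristics approach to demand, a consumer values an attribute in the same way whichever good carries it. We have shown that, with linear attributes, a control function, and smooth choice probabilities, this restriction can replace excluded instruments without any parametric distribution of preferences. It identifies price effects under a rank condition that can be checked from the first stage. It also carries identification off the support of the data, and to the whole population under the support conditions of Corollary 6. Two questions remain open. One is whether market specific demand can be identified in this way without a control function. The other is how accurately the extrapolation in Theorem 5 can be estimated.

\section{Appendix: Proofs of Theorems}

Let $\mathcal{U}$ be the set of infinitely differentiable $u:\R^{N}\rightarrow\R^{J}$ such that every $\partial_{z_{a}}u$ is symmetric. It is a linear space that is closed under partial differentiation.

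\pf{Theorem 1} Fix $\varepsilon$, $q$, and the columns of $z$ other than $z_{a}$. If $\eta_{a}=0$ then $y$ does not depend on $z_{a}$. If $\eta_{a}\neq0$ then ties occur only on finitely many hyperplanes, and off them $y$ is the gradient in $z_{a}$ of the Lipschitz function $\max_{j}U_{j}/\eta_{a}$. In both cases, for every smooth $\phi$ on $\R^{J}$ with compact support,
\[
\int\left(y_{j}\frac{\partial\phi}{\partial z_{ka}}-y_{k}\frac{\partial\phi}{\partial z_{ja}}\right)dz_{a}=0.
\]
Since $y$ is bounded, Fubini's theorem gives the same equation with $P$ in place of $y$. Integration by parts gives $\partial P_{j}/\partial z_{ka}=\partial P_{k}/\partial z_{ja}$. Only one continuous derivative of $P$ was used. \textit{Q.E.D.}

\pf{Theorem 2} Let $P$ and $\tilde P$ come from observationally equivalent models. By Assumption 2, $P(X,w)=\tilde P(X,w)$ almost surely. By continuity, for almost every $w$ they agree on the support of $X$ given $w$, and hence on the graph of $g(\cdot,w)$. So $M$ is the same in the two models. The difference $C$ of two solutions of \eqref{main} has all $C\Lambda_{a}$ symmetric, and so is zero. \textit{Q.E.D.}

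\pf{Theorem 3} If $r>d(J-1)/2$ there are more unknowns than equations. If $d=1$, take $C=\Lambda_{1}^{\prime}$ when $\Lambda_{1}\neq0$, and any $C\neq0$ otherwise. In both cases the rank condition fails.

Now let $d\geq2$ and $r\leq d(J-1)/2$, and let $\Lambda$ range over all $r\times N$ matrices. Fix $C$ of rank $k$, where $1\leq k\leq\min(J,r)$. The map $\Lambda_{a}\mapsto C\Lambda_{a}$ is onto the $kJ$ dimensional space of matrices with columns in the range of $C$. The symmetric matrices in this space have dimension $k(k+1)/2$. So the $\Lambda$ for which all $C\Lambda_{a}$ are symmetric form a subspace of codimension $dk[J-(k+1)/2]$.

The matrices $C$ of rank $k$ and unit Frobenius norm form a manifold of dimension $k(J+r-k)-1$. The pairs $(C,\Lambda)$ with all $C\Lambda_{a}$ symmetric therefore form a smooth vector bundle over it, of total dimension
\[
rN-1+k\left\{J+r-k-d\left[J-\frac{k+1}{2}\right]\right\}.
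\]
The term in braces is not positive, because
\[
r+(J-k)\leq\frac{d(J-1)}{2}+\frac{d(J-k)}{2}=d\left[J-\frac{k+1}{2}\right].
\]
The dimension is thus less than $rN$, and the projection of the bundle to the space of $\Lambda$ has measure zero.

Taking the union over $k$, we find a $\Lambda$ that admits no $C\neq0$ and whose columns for $p$ form a nonsingular matrix. Premultiplying by the inverse of that matrix preserves the first property and gives the form $(I_{r},-\Pi)$. So the rank condition holds for one $\Pi$. Some maximal minor of the linear system for $C$ is then a nonzero polynomial in $\Pi$. \textit{Q.E.D.}

\pf{Corollary 4} By independence, $\E[Y\mid e]=\int m(e,w)F_{w}(dw)$ and $\E[p\mid e]=\int g(e,w)F_{w}(dw)$. Bounded derivatives allow differentiation under the integrals, so the means of $M$ and $\Lambda$ over $w$ are identified. The mean of $B\Lambda_{a}$ is the product of the means, by the absence of correlation. Hence \eqref{main} holds for the means, and it has a unique solution. \textit{Q.E.D.}

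\bigskip

The proofs of Theorems 5 and 7 use the following lemma. It is a version of Holmgren's uniqueness theorem for a smooth surface of any codimension. For analytic surfaces a local result of this kind is due to Boman (1992). The device of a closed form with a Gaussian weight comes from Baouendi and Treves (1981), and the division of polynomials is the Hefer decomposition, as used by Berndtsson and Passare (1989). We give a complete proof.

\stmt{Lemma A}{For $k=1,\ldots,r$, let $\chi_{k}(\tau,\zeta)$ be a polynomial on $\Cx\times\Cx^{n}$ that is monic of positive degree in $\tau$, and whose zeros satisfy $|\tau|\leq\kappa_{0}\Vert\zeta\Vert$. Let $f(t,s)$ be infinitely differentiable on $\R^{r}\times\R^{n}$ with $\chi_{k}(\partial_{t_{k}},\partial_{s})f=0$ for all $k$. Let $h$ be an infinitely differentiable map into $\R^{r}$ defined near the ball $\mathcal{B}=\{s:\Vert s-s_{0}\Vert\leq R\}$. Suppose that $f$ and all its derivatives vanish at $(h(s),s)$ for $s\in\mathcal{B}$, and that
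\[
3\kappa_{0}\Vert h(s)-t_{0}\Vert_{1}\leq R\qquad\text{for all }s\in\partial\mathcal{B}.
\]
Then $f(t_{0},s_{0})=0$.}

\noindent\textbf{Proof:} Translate so that $(t_{0},s_{0})=0$, and write $x=(t,s)$ and $N=r+n$. Let $\tau\in\Cx^{r}$ and $\zeta\in\Cx^{n}$ be parameters, and put $\theta=(\tau,i\zeta)$. Let $\xi_{1},\ldots,\xi_{N}$ be indeterminates, with $\xi_{\ast}=(\xi_{r+1},\ldots,\xi_{N})$. A prime denotes transposition without conjugation.

\emph{Step 1: A closed form.} For each $k\leq r$ write
\[
\chi_{k}(\xi_{k},\xi_{\ast})-\chi_{k}(\tau_{k},i\zeta)=\sum_{l=1}^{N}(\xi_{l}-\theta_{l})A_{kl},
\]
with polynomials $A_{kl}$ in $(\xi,\tau_{k},\zeta)$ chosen as follows. Take
\[
A_{kk}=\frac{\chi_{k}(\xi_{k},\xi_{\ast})-\chi_{k}(\tau_{k},\xi_{\ast})}{\xi_{k}-\tau_{k}},
\]
and $A_{kl}=0$ for the other $l\leq r$. For $l>r$ take the difference quotients obtained by changing $\xi_{\ast}$ to $i\zeta$ in $\chi_{k}(\tau_{k},\xi_{\ast})$, one coordinate at a time. Note that $A_{kk}$ is monic in $\tau_{k}$, of degree one less than $\chi_{k}$.

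For a form $\omega=\sum_{I}\omega_{I}(\xi,\tau,\zeta)dx_{I}$ with polynomial coefficients, define a differential form on $\R^{N}$ by
\[
[\omega]:=\exp(-\theta^{\prime}x)\sum_{I}\{\omega_{I}(\partial_{x},\tau,\zeta)f\}(x)\,dx_{I}.
\]
The product rule gives $d[\omega]=[\Theta\wedge\omega]$, where $\Theta=\sum_{l}(\xi_{l}-\theta_{l})dx_{l}$. Let $\iota_{k}$ be contraction with the vector $(A_{k1},\ldots,A_{kN})$, so that $\iota_{k}\Theta=\chi_{k}(\xi_{k},\xi_{\ast})-\chi_{k}(\tau_{k},i\zeta)$. From now on let
\[
\omega:=\iota_{r}\cdots\iota_{1}(dx_{1}\wedge\cdots\wedge dx_{N}),
\]
which is an $n$-form, and let $\omega^{(k)}$ be the same expression with $\iota_{k}$ omitted. Contractions are antiderivations. Applying $\iota_{r}\cdots\iota_{1}$ to the identity $\Theta\wedge dx_{1}\wedge\cdots\wedge dx_{N}=0$ therefore gives $\Theta\wedge\omega=\sum_{k}\pm(\iota_{k}\Theta)\omega^{(k)}$. Since $\chi_{k}(\partial_{t_{k}},\partial_{s})f=0$, it follows that
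\begin{equation}
d[\omega]=\sum_{k=1}^{r}\mp\chi_{k}(\tau_{k},i\zeta)[\omega^{(k)}].\label{domega}
\end{equation}
Define
\[
\beta_{\zeta}:=\frac{1}{(2\pi i)^{r}}\oint\cdots\oint\frac{[\omega]}{\prod_{k}\chi_{k}(\tau_{k},i\zeta)}\,d\tau_{1}\cdots d\tau_{r},
\]
integrating each coefficient over the circles $|\tau_{k}|=\kappa_{0}\Vert\zeta\Vert+1$. After division by the product, the $k$th term of \eqref{domega} is entire in $\tau_{k}$. By Cauchy's theorem $d\beta_{\zeta}=0$.

\emph{Step 2: Properties of the form.} The circles enclose all the zeros and can be enlarged without changing the integral. So the coefficients of $\beta_{\zeta}$ are entire in $\zeta$. On the circles $|\chi_{k}(\tau_{k},i\zeta)|\geq1$. For $x$ in a compact set, the coefficients of $\exp(i\zeta^{\prime}s)\beta_{\zeta}$ are therefore bounded by
\begin{equation}
c_{1}(1+\Vert\zeta\Vert)^{c_{2}}\exp(\kappa_{0}\Vert t\Vert_{1}\Vert\zeta\Vert),\qquad\zeta\in\Cx^{n},\label{bound}
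\end{equation}
for constants $c_{1}$ and $c_{2}$.

Each coefficient of $\beta_{\zeta}$ is a finite linear combination of derivatives of $f$, so $\beta_{\zeta}$ vanishes on the graph of $h$ over $\mathcal{B}$. On the plane $t=0$ only the coefficient of $ds:=ds_{1}\wedge\cdots\wedge ds_{n}$ in $\omega$ matters, and it is $\prod_{k}A_{kk}$. The residue at infinity gives $(2\pi i)^{-1}\oint A_{kk}\chi_{k}(\tau_{k},i\zeta)^{-1}d\tau_{k}=1$. So the restriction of $\beta_{\zeta}$ to $t=0$ is $\exp(-i\zeta^{\prime}s)f(0,s)ds$.

\emph{Step 3: Stokes' theorem.} Pull $\beta_{\zeta}$ back to $[0,1]\times\mathcal{B}$ by the map $(\lambda,s)\mapsto(\lambda h(s),s)$. The face $\lambda=1$ contributes nothing, so Stokes' theorem gives
\begin{equation}
\int_{\mathcal{B}}\exp(-i\zeta^{\prime}s)f(0,s)ds=\int_{[0,1]\times\partial\mathcal{B}}\exp(-i\zeta^{\prime}s)G(\lambda,s,\zeta)\,d\lambda\,dS(s).\label{stokes}
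\end{equation}
Here $dS$ is surface measure and $G$ is entire in $\zeta$. By \eqref{bound} and the condition on $h$, $|G|\leq c_{3}(1+\Vert\zeta\Vert)^{c_{2}}\exp(R\Vert\zeta\Vert/3)$.

\emph{Step 4: Gaussian inversion.} Multiply \eqref{stokes} by $\exp(-\delta\zeta^{\prime}\zeta)$, with $\delta>0$, and integrate over $\zeta\in\R^{n}$. The left side becomes
\[
(\pi/\delta)^{n/2}\int_{\mathcal{B}}\exp(-\Vert s\Vert^{2}/4\delta)f(0,s)ds,
\]
which converges to $(2\pi)^{n}f(0,0)$ as $\delta\rightarrow0$. On the right side integrate first in $\zeta$, for fixed $\lambda$ and $\Vert s\Vert=R$. The integrand is entire with Gaussian decay, so the contour can be moved to $\zeta=b-is/(2\delta)$, $b\in\R^{n}$. There
\[
-i\zeta^{\prime}s-\delta\zeta^{\prime}\zeta=-\delta\Vert b\Vert^{2}-\frac{R^{2}}{4\delta},\qquad
\frac{R\Vert\zeta\Vert}{3}\leq\frac{R\Vert b\Vert}{3}+\frac{R^{2}}{6\delta}\leq\frac{\delta\Vert b\Vert^{2}}{2}+\frac{2R^{2}}{9\delta}.
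\]
The right side is thus bounded by a constant times a power of $1/\delta$ times $\exp(-R^{2}/36\delta)$, which converges to zero. \textit{Q.E.D.}

\pf{Theorem 5} Let $u=P(\cdot,w)-\tilde P(\cdot,w)$ for two observationally equivalent models. By Theorem 1 and the proof of Theorem 2, $u\in\mathcal{U}$ and $u$ vanishes on the graph of $g(\cdot,w)$.

Consider any member of $\mathcal{U}$ that vanishes on the graph over the open ball in (i). Equations \eqref{chain} and \eqref{main} apply to it with $M=0$. Its first derivatives therefore vanish at the points of the graph where the rank condition holds, and by (ii) and continuity over the whole closed ball. These derivatives again belong to $\mathcal{U}$. By induction, all derivatives of $u$ vanish on the graph over the closed ball.

Change coordinates to $t=p-\Pi_{0}e$ and $s=e$. At every point of $\R^{N}$ the chain rule gives $\partial_{x}u=(0,\partial_{s}u)+(\partial_{t}u)(I_{r},-\Pi_{0})$. So \eqref{main} holds everywhere with $B=\partial_{t}u$, $M=(0,\partial_{s}u)$, and $\Lambda=(I_{r},-\Pi_{0})$. Because $\Pi_{0}$ satisfies the rank condition, a fixed left inverse of this system expresses $\partial_{t}u$ as a linear function of $\partial_{s}u$. That is,
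\[
\partial_{t_{k}}u=L_{k}(\partial_{s})u,\qquad k=1,\ldots,r,
\]
where $L_{k}(\zeta)$ is a $J\times J$ matrix that is linear in $\zeta$ and depends only on $\Pi_{0}$.

Let $\chi_{k}(\tau,\zeta)=\det(\tau I-L_{k}(\zeta))$. Multiplying by the adjugate shows that $\chi_{k}(\partial_{t_{k}},\partial_{s})u_{j}=0$ for each $j$. The zeros of $\chi_{k}$ satisfy $|\tau|\leq\kappa_{0}\Vert\zeta\Vert$ for any $\kappa_{0}>0$ such that $\Vert L_{k}(\zeta)\Vert\leq\kappa_{0}\Vert\zeta\Vert$ for all $k$ and $\zeta\in\Cx^{n}$. Set $\kappa=3\sqrt{r}\kappa_{0}$. By (iii), Lemma A applies to $u_{j}$ with $h(s)=g(s,w)-\Pi_{0}s$, $s_{0}=e_{0}$, and $t_{0}=p_{0}-\Pi_{0}e_{0}$. Hence $u(p_{0},e_{0})=0$.

For the last statement, call the given point $e_{0}$ and take $\Pi_{0}=\Pi(e_{0},w)$ and $p_{0}=g(e_{0},w)$. The rank condition is open, and the left side of (iii) is $O(R^{2})$. For small $R$, (i) and (ii) hold on the ball of radius $2R$, and (iii) holds strictly at radius $R$. All three conditions then hold at radius $R$ for every center close to $(p_{0},e_{0})$. \textit{Q.E.D.}

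\pf{Corollary 6} For any $(p_{0},e_{0})$ the left side of (iii) in Theorem 5 is $o(R)$ as $R\rightarrow\infty$. So $P(\cdot,w)$ is identified everywhere, and so is its integral over $w$.

For the second statement fix $q$. Let $\tilde v=v/\alpha$, $\tilde\eta=(\eta_{2},\ldots,\eta_{d})^{\prime}/\alpha$, and $\tilde z=(z_{2},\ldots,z_{d})$. Then
\[
1-\sum_{j=1}^{J}P_{j}(x,w)=\Pr(\tilde v+\tilde z\tilde\eta\leq z_{1}\mid w),
\]
with the inequality taken componentwise. Varying $z_{1}$ identifies the distribution of $\tilde v+\tilde z\tilde\eta$ for each $\tilde z$. Its characteristic function at $b\in\R^{J}$ is that of $(\tilde v,\tilde\eta)$ at $(b,\tilde z^{\prime}b)$. For $b\neq0$ the vector $\tilde z^{\prime}b$ takes every value in $\R^{d-1}$, and continuity covers $b=0$. Integrating over $w$ gives the population distribution. \textit{Q.E.D.}

\pf{Theorem 7} Write $\partial_{ka}=\partial/\partial z_{ka}$. For $u\in\mathcal{U}$,
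\[
\partial_{ka}\partial_{lb}u_{j}=\partial_{lb}\partial_{ja}u_{k}=\partial_{ja}\partial_{kb}u_{l}=\partial_{kb}\partial_{la}u_{j},
\]
which is \eqref{john}. Let $\mathcal{F}$ be the space of infinitely differentiable solutions of \eqref{john} on $\R^{N}$. It is closed under translation and differentiation. It suffices to show that any $f\in\mathcal{F}$ that vanishes on the graph also vanishes near each point of the graph where $\Delta\neq0$. We suppress $w$.

\emph{Step 1: Derivatives on the graph.} By \eqref{john}, the derivative $\partial_{j_{1}a_{1}}\cdots\partial_{j_{l}a_{l}}\partial_{q}^{\nu}f$ depends only on $\nu$ and on the multisets $\{j_{1},\ldots,j_{l}\}$ and $\{a_{1},\ldots,a_{l}\}$. There are at most $(l+1)^{J+d-2}$ such pairs of multisets. So the linear space $\mathcal{T}_{K}$ of Taylor polynomials of degree $K$ of members of $\mathcal{F}$ has dimension at most $(K+1)^{J+d+\ell-1}$. A function of $e$ has $n_{K}=\binom{n+K}{n}-1$ derivatives of orders $1$ to $K$. Since $n\geq J+d+\ell$, we can fix $K$ with $\dim\mathcal{T}_{K}<n_{K}$.

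Suppose that $f\in\mathcal{F}$ satisfies $f(g(e),e)=0$ near some point, and that $\partial f/\partial p_{k}\neq0$ there. Implicit differentiation expresses the $n_{K}$ derivatives of $g_{k}$ at that point as fixed rational functions of the Taylor polynomial of $f$ and the $(r-1)n_{K}$ derivatives of the other components of $g$. The denominators are powers of $\partial f/\partial p_{k}$. Thus all $rn_{K}$ derivatives of $g$ are given by rational functions of fewer than $rn_{K}$ variables. These functions are algebraically dependent, so the derivatives of $g$ are a zero of a nonzero polynomial $\Delta_{k}$ that does not depend on $f$ or $g$.

Let $\mathcal{V}$ be the open subset of $\mathcal{E}_{w}$ where $\Delta_{1}\cdots\Delta_{r}\neq0$. If $f\in\mathcal{F}$ vanishes on the graph over $\mathcal{V}$, it follows that $\partial_{p}f=0$ there. The chain rule then gives $\partial_{e}f=0$. By induction all derivatives of $f$ vanish on the graph over $\mathcal{V}$.

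\emph{Step 2: A condition on the slopes.} Call a complex $r\times N$ matrix $\Lambda$ exceptional if the $J\times d$ matrix $(\Lambda_{1}^{\prime}\tau,\ldots,\Lambda_{d}^{\prime}\tau)$ has rank at most one for some nonzero $\tau\in\Cx^{r}$. For fixed $\tau$ this restricts $\Lambda$ to a variety of codimension $(J-1)(d-1)$. Since $\tau$ ranges over a projective space of dimension $r-1<(J-1)(d-1)$, the exceptional matrices form a proper algebraic subset. This subset is invariant under premultiplication by nonsingular matrices, so it cannot contain every $(I_{r},-\Pi)$. Hence there is a nonzero polynomial $\Delta_{0}(\Pi)$ that vanishes whenever $(I_{r},-\Pi)$ is exceptional. We may take it to be real, after multiplying by its conjugate. Set $\Delta=\Delta_{0}\Delta_{1}\cdots\Delta_{r}$.

\emph{Step 3: Continuation.} Let $\Delta\neq0$ at $e_{0}$, and put $\Pi_{0}=\Pi(e_{0})$ and $\Lambda=(I_{r},-\Pi_{0})$. Use coordinates $t=p-\Pi_{0}e$ and $s=e$, with symbols $\tau$ for $\partial_{t}$ and $\zeta$ for $\partial_{s}$. Let $\mathcal{I}\subset\Cx[\tau,\zeta]$ be the homogeneous ideal generated by the symbols of \eqref{john}. At $\zeta=0$ these symbols are the $2\times2$ minors of $(\Lambda_{1}^{\prime}\tau,\ldots,\Lambda_{d}^{\prime}\tau)$, whose only common zero is $\tau=0$.

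By the Nullstellensatz, all monomials in $\tau$ of some degree lie in the ideal generated by $\mathcal{I}$ and $\zeta_{1},\ldots,\zeta_{n}$. By induction on degree, the monomials in $\tau$ of lower degree generate $\Cx[\tau,\zeta]/\mathcal{I}$ as a module over $\Cx[\zeta]$. Each $\tau_{k}$ is therefore integral over $\Cx[\zeta]$, so $\mathcal{I}$ contains a polynomial in $(\tau_{k},\zeta)$ that is monic in $\tau_{k}$. Let $\chi_{k}$ be its homogeneous component that contains the leading power of $\tau_{k}$. Then $\chi_{k}\in\mathcal{I}$, so $\chi_{k}(\partial_{t_{k}},\partial_{s})f=0$. Since $\chi_{k}$ is monic and homogeneous, its zeros satisfy $|\tau_{k}|\leq\kappa_{0}\Vert\zeta\Vert$ for some $\kappa_{0}$.

Step 1 supplies the remaining hypothesis on $f$ in Lemma A. Applying the lemma on small balls, as at the end of the proof of Theorem 5, shows that $f=0$ on a neighborhood of $(g(e_{0}),e_{0})$ that does not depend on $f$. \textit{Q.E.D.}

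\pf{Theorem 8} By continuity, $\E[Y_{2}-Y_{1}\mid\mathbf{e},\mathbf{w}]$ is identified on the support of $(\mathbf{e},\mathbf{w})$. At $w_{1}=w_{2}=w$, write $\bar P(x\mid\mathbf{e})$ for the common value of $P_{1}$ and $P_{2}$. Then
\[
\E[Y_{2}-Y_{1}\mid\mathbf{e},\mathbf{w}]=\bar P(g(e_{2},w),e_{2}\mid\mathbf{e})-\bar P(g(e_{1},w),e_{1}\mid\mathbf{e}).
\]
Differentiate in $e_{2}$ and set $e_{1}=e_{2}=e$. The two derivatives through the conditioning argument cancel, leaving $(\partial_{p}\bar P)\Pi+\partial_{e}\bar P$, where these derivatives are in $x=(p,e)$. This gives \eqref{chain}. The proof of Theorem 1 applies to $\bar P(\cdot\mid\mathbf{e})$ and gives \eqref{main}, which has a unique solution. \textit{Q.E.D.}

\pf{Theorem 9} Let $\mathcal{X}$ be a bounded open set that contains the support of $X$. Call $u:\mathcal{X}\rightarrow\R^{J}$ attainable if $u(x)=\int y(x,\varepsilon)\phi(\varepsilon)d\varepsilon$ for a smooth $\phi$ that has compact support in $O\times\R^{J}$ and integrates to zero. Attainable functions form a linear space. We first show that it contains every affine function whose derivatives in the $z_{a}$ are symmetric.

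Write $\vartheta=(\eta,\gamma)$ and $V_{j}(x,\vartheta)=z^{j\prime}\eta+q^{\prime}\gamma_{j}$, with $V_{0}=v_{0}=0$. Let $\mathbf{1}_{j}$ be the $j$th unit vector in $\R^{J}$, with $\mathbf{1}_{0}=0$. Fix $0\leq k<j\leq J$, a number $b$, and a smooth density $\psi$ with compact support in $O$. Take $\bar\vartheta$ small enough that $\psi(\cdot-\bar\vartheta)$ is also supported in $O$. Let $T$ exceed $|b|+2|V_{l}(x,\vartheta)|$ for all $l$, all $x\in\mathcal{X}$, and all $\vartheta$ in either support.

Choose a smooth, compactly supported density for $v$ with two properties. First, $v_{k}>v_{l}+T$ for all $l\notin\{j,k\}$. Second, the density of $v_{j}-v_{k}$ equals a constant $c>0$ on $[-T,T]$. Such a density is obtained by drawing $v_{j}-v_{k}$ and the $v_{l}$, $l\notin\{0,j\}$, independently.

Consider the population with slopes drawn from $\psi(\cdot-\bar\vartheta)$ and independent intercepts $v+b\mathbf{1}_{j}$. On $\mathcal{X}$ it chooses only $j$ or $k$. Since $V$ is linear in $\vartheta$, its choice probabilities differ from those of the population with $(\bar\vartheta,b)=0$ by
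\[
c(\mathbf{1}_{j}-\mathbf{1}_{k})\{b+V_{j}(x,\bar\vartheta)-V_{k}(x,\bar\vartheta)\}.
\]
This function is attainable, with $\phi$ the difference of the two densities. Shifting only $\eta_{a}$ gives a multiple of $(\mathbf{1}_{j}-\mathbf{1}_{k})(\mathbf{1}_{j}-\mathbf{1}_{k})^{\prime}z_{a}$, and these matrices span the symmetric matrices. Taking $k=0$ and shifting $b$ or $\gamma_{j}$ gives all affine functions of $q$. This proves the claim.

It follows that $u_{w}(x):=C[\Lambda x-g_{0}(w)]$ is attainable by a function $\phi_{w}$ that is a linear combination of finitely many fixed functions, with coefficients affine in $g_{0}(w)$. These functions are supported in one compact subset of $O\times\R^{J}$. Let $\lambda(w)$ be the minimum of the density $f_{\varepsilon}(\cdot\mid w)$ on that set, divided by $1+2\sup|\phi_{w}|$. Then $\lambda$ is positive and measurable, and $f_{\varepsilon}(\cdot\mid w)+\lambda(w)\phi_{w}$ is a continuous density that is positive on $O\times\R^{J}$.

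Keep the distribution of $(X,w)$ and draw $\varepsilon$ from this density, independently of $X$ given $w$. The change of variables $v\mapsto v+V(x,\vartheta)$ shows that $\int y(x,\varepsilon)\phi_{w}(\varepsilon)d\varepsilon$ is smooth on $\R^{N}$, so Assumption 3 still holds. On $\mathcal{X}$ the new choice probabilities are $P(x,w)+\lambda(w)u_{w}(x)$. Since $u_{w}(X)=0$ almost surely, the two models are observationally equivalent. Finally, $\partial_{p}u_{w}=C$. \textit{Q.E.D.}

\bigskip

\begin{center}
\textbf{REFERENCES}
\end{center}
\setlength{\parindent}{0pt}\setlength{\parskip}{.15cm}

\textsc{Abaluck, J., and A. Adams-Prassl} (2021): ``What Do Consumers Consider Before They Choose? Identification from Asymmetric Demand Responses,'' \textit{Quarterly Journal of Economics} 136, 1611--1663.

\textsc{Allen, R., and J. Rehbeck} (2019): ``Identification with Additively Separable Heterogeneity,'' \textit{Econometrica} 87, 1021--1054.

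\textsc{Allen, R., and J. Rehbeck} (2020): ``Identification of Random Coefficient Latent Utility Models,'' arXiv:2003.00276.

\textsc{Baouendi, M.S., and F. Treves} (1981): ``A Property of the Functions and Distributions Annihilated by a Locally Integrable System of Complex Vector Fields,'' \textit{Annals of Mathematics} 113, 387--421.

\textsc{Berndtsson, B., and M. Passare} (1989): ``Integral Formulas and an Explicit Version of the Fundamental Principle,'' \textit{Journal of Functional Analysis} 84, 358--372.

\textsc{Berry, S., and P. Haile} (2014): ``Identification in Differentiated Products Markets Using Market Level Data,'' \textit{Econometrica} 82, 1749--1797.

\textsc{Berry, S., and P. Haile} (2024): ``Nonparametric Identification of Differentiated Products Demand Using Micro Data,'' \textit{Econometrica} 92, 1135--1162.

\textsc{Berry, S., J. Levinsohn, and A. Pakes} (1995): ``Automobile Prices in Market Equilibrium,'' \textit{Econometrica} 63, 841--890.

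\textsc{Blundell, R., and R. Matzkin} (2014): ``Control Functions in Nonseparable Simultaneous Equations Models,'' \textit{Quantitative Economics} 5, 271--295.

\textsc{Blundell, R., and J.L. Powell} (2004): ``Endogeneity in Semiparametric Binary Response Models,'' \textit{Review of Economic Studies} 71, 655--679.

\textsc{Boman, J.} (1992): ``A Local Vanishing Theorem for Distributions,'' \textit{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I} 315, 1231--1234.

\textsc{Borusyak, K., J. Chen, P. Hull, and L. Lei} (2025): ``Nonparametric Identification of Demand without Exogenous Product Characteristics,'' arXiv:2512.23211.

\textsc{Chernozhukov, V., I. Fern\'andez-Val, and W.K. Newey} (2019): ``Nonseparable Multinomial Choice Models in Cross-Section and Panel Data,'' \textit{Journal of Econometrics} 211, 104--116. Section and result numbers refer to arXiv:1706.08418.

\textsc{Dunker, F., S. Hoderlein, and H. Kaido} (2022): ``Nonparametric Identification of Random Coefficients in Endogenous and Heterogeneous Aggregate Demand Models,'' arXiv:2201.06140.

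\textsc{Escanciano, J.C., D. Jacho-Ch\'avez, and A. Lewbel} (2016): ``Identification and Estimation of Semiparametric Two-Step Models,'' \textit{Quantitative Economics} 7, 561--589.

\textsc{Gaillac, C., and E. Gautier} (2021): ``Nonparametric Classes for Identification in Random Coefficients Models When Regressors Have Limited Variation,'' arXiv:2105.11720.

\textsc{Heckman, J., and E. Vytlacil} (1998): ``Instrumental Variables Methods for the Correlated Random Coefficient Model,'' \textit{Journal of Human Resources} 33, 974--987.

\textsc{Hoderlein, S., and H. White} (2012): ``Nonparametric Identification in Nonseparable Panel Data Models with Generalized Fixed Effects,'' \textit{Journal of Econometrics} 168, 300--314.

\textsc{Ichimura, H., and T.S. Thompson} (1998): ``Maximum Likelihood Estimation of a Binary Choice Model with Random Coefficients of Unknown Distribution,'' \textit{Journal of Econometrics} 86, 269--295.

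\textsc{Imbens, G., and W.K. Newey} (2009): ``Identification and Estimation of Triangular Simultaneous Equations Models Without Additivity,'' \textit{Econometrica} 77, 1481--1512.

\textsc{John, F.} (1938): ``The Ultrahyperbolic Differential Equation with Four Independent Variables,'' \textit{Duke Mathematical Journal} 4, 300--322.

\textsc{McFadden, D.} (1981): ``Econometric Models of Probabilistic Choice,'' in C. Manski and D. McFadden (eds.), \textit{Structural Analysis of Discrete Data with Econometric Applications}, MIT Press, 198--272.

\textsc{Newey, W.K., J.L. Powell, and F. Vella} (1999): ``Nonparametric Estimation of Triangular Simultaneous Equations Models,'' \textit{Econometrica} 67, 565--603.

\textsc{Petrin, A., and K. Train} (2010): ``A Control Function Approach to Endogeneity in Consumer Choice Models,'' \textit{Journal of Marketing Research} 47, 3--13.

\textsc{Rothenberg, T.J.} (1971): ``Identification in Parametric Models,'' \textit{Econometrica} 39, 577--591.

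\end{document}
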